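# Steering Smooth Fictitious Play to Equilibrium with the Utility Measurements of a Single Player

Claude

*Autonomous unpublished manuscript*

**Abstract—** Smooth fictitious play (FP) can fail to converge, and the usual remedies, such as derivative action, change the way every player learns. We consider repeated matrix games in which all players but one keep using standard smooth FP. The remaining player measures only its own realized utility. It knows no utility function, observes no opposing action, and does not know how many opponents it has. We construct one game-independent rule for this player, with the following properties in almost every finite game and in almost every pairwise game on any strongly connected network. Each Nash equilibrium of the smoothed game is the limit of play with positive probability. Almost surely, either play converges to such an equilibrium, or beliefs accumulate only at points from which even a fully informed player could not steer the mean dynamics to one. Finally, play converges almost surely whenever the player has some strategy that, held fixed, would give the mean dynamics a globally attracting, exponentially stable rest point. This strategy need not be related to any equilibrium. Some such condition is necessary: on an open set of games, no strategy of a single player yields almost sure convergence. The rule uses derivative action of growing order, and no convergence rate is obtained.

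## I. OVERVIEW

Learning rules that respond only to the current state of play, and that ignore the utilities of other players, cannot reach Nash equilibrium in all games [1]. Shamma and Arslan [2] showed that derivative action, a first-order forecast of opposing play, can restore convergence. Arslan and Shamma [3] then adapted derivative action to players who measure only their own realized utilities. They obtained convergence with positive probability when utilities are pairwise, all players use derivative action, and the gains meet a spectral condition at the equilibrium. They left open whether convergence can be global and whether other mechanisms can do more.

Later work has mostly kept the premise that the learning rule of every player may be redesigned. Toonsi and Shamma [4], [5] showed that any regular completely mixed equilibrium is locally stabilized by some higher-order uncoupled dynamics, and extended this to utility measurements. Their dynamics are chosen to suit the game, and they proved that no member of their finite-dimensional, time-invariant class works in all games. Further limitations appear in [6]. Regret testing [7], [8] does not depend on the game, but its guarantees assume that all players follow it. Work on influencing naive learners has considered a player who knows all payoffs [9], or an outside agent who observes the learners and alters their payoffs [10], [11].

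This paper asks what a *single* player can achieve with the information allowed in [3] when everyone else uses standard smooth FP. Theorem 2.2 gives the answer for generic games, and it rests on two results.

The first is that utility measurements can substitute for knowledge of the game. A brief and small perturbation of its own strategy lets the player measure many derivatives of its utility. Fixed linear combinations of these measurements forecast the utility that any plan of play would bring, over any fixed horizon of the mean dynamics (Theorem 3.1). No model of the opponents is fitted.

The second concerns what a fully informed player can do. Suppose that one of its strategies, however costly, would bring the other players to rest. Then, generically, it can steer them from any initial beliefs to a Nash equilibrium (Theorem 6.1). This holds even when the equilibrium is unstable for the others while the player holds its equilibrium strategy. The proof is topological.

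Several ingredients come from control theory. Stabilization through one channel goes back to [12], stabilization of unknown linear plants to [13], and generic controllability to [14]. The use of output derivatives to distinguish states of analytic systems follows [15], and the summation method applied to those derivatives is classical. The planning step is receding horizon control as in [16]. Section V adapts independence arguments for recurrent neural networks [17], [18]. The first step in the proof of Theorem 6.1 is a version of Sontag's universal nonsingular controls [19].

**Notation**

- $\Delta(m)$ is the probability simplex in $\mathbb R^m$, $\mathbf v^a$ is its $a$th vertex, and $\mathbf 1$ is the vector of ones.
- Subscripts index players and superscripts index components.
- $\sigma$ is the logit map, $\sigma^a(z)=e^{z^a}/\sum_b e^{z^b}$.
- $|\cdot|$ is the Euclidean or Hilbert norm.
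- $C$ is a constant whose value may change between lines.

## II. SETUP

### A. Games and Smoothed Equilibria

There are $n\ge2$ players. Player $\mathcal P_i$ has $m_i\ge2$ actions and a utility $U_i$, extended multilinearly. Let $Q=\prod_i\Delta(m_i)$, and let $\mathbb A$ be its affine hull. Fix $\tau>0$, and for $q\in\mathbb A$ put

$$G_i^a(q)=U_i(\mathbf v^a,q_{-i}),\qquad \beta_i(q)=\sigma(G_i(q)/\tau).$$

As in [3], a *Nash equilibrium* is an equilibrium of the game smoothed by $\tau$ times the entropy, that is, a solution of $p=\beta(p)$. All such points are interior to $Q$. Opponents with other smoothing parameters are covered by rescaling their utilities.

We consider two classes of games, each with fixed action sets.

- *General games.* The numbers $U_i(a)$ are free parameters.
- *Network games.* A strongly connected directed graph on the players, without loops, is given, and $U_i(p)=\sum_{j\to i}p_i^TM_{ij}p_j$. The entries of the matrices $M_{ij}$ are free parameters.

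"Almost every game" refers to Lebesgue measure on these parameters. For an integer $c$, let $\mathcal G_c$ be the compact set of games in which $\mathcal P_1$ has $m_1$ actions and at most $c$ opponents, each opponent has at most $c$ actions, and all utilities lie in $[-c,c]$.

### B. One Player among Fictitious Players

Play starts at a stage $k_0\ge1$ from beliefs $q(k_0)\in Q$. At stage $k$, actions $a_i(k)$ are drawn independently from strategies $p_i(k)$, and

$$q_i(k+1)=q_i(k)+\frac{\mathbf v^{a_i(k)}-q_i(k)}{k+1},\qquad p_j(k)=\beta_j(q(k))\quad(j\ge2).\tag{1}$$

A *utility measurement rule* selects $p_1(k)$ from the stage number and the past pairs $(a_1(l),U_1(a(l)))$. In particular, $\mathcal P_1$ does not observe $q(k)$.

### C. Mean Dynamics

An *input* is a measurable function $u:[0,\infty)\to\Delta(m_1)$. The mean dynamics of (1) are

$$\dot q_1=u-q_1,\qquad \dot q_j=\beta_j(q)-q_j\quad(j\ge2).\tag{2}$$

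Write $F_u(q)$ for the right side and $\phi(s,q,u)$ for the solution. For constant $u$, the field $F_u$ is analytic and complete on $\mathbb A$. The set $Q$ is forward invariant. On $Q$, Gronwall's inequality gives

$$\sup_{s\le T}|\phi(s,q,u)-\phi(s,q',u')|\le C_T\Big(|q-q'|+\sup_{s\le T}\Big|\int_0^s(u-u')\Big|\Big).\tag{3}$$

We give the inputs the weak-$*$ topology, which here is locally uniform convergence of their integrals. This space is compact and metrizable.

Stages are related to continuous time by the *clock* $t(k)=\sum_{l\le k}1/l$.

**Lemma 2.1:** Let $\mathcal P_1$ use any strategy, possibly a fully informed one. Fix $k$, and let $\tilde u$ equal $p_1(l)$ on $[t(l)-t(k),\,t(l+1)-t(k))$ for $l\ge k$. Conditionally on the history before stage $k$,

$$\mathbf E\max_{l:\ 0\le t(l)-t(k)\le2}\big|q(l)-\phi(t(l)-t(k),q(k),\tilde u)\big|^2\le C/k,$$

where $C$ is uniform on each $\mathcal G_c$.

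*Proof:* Recursion (1) is the Euler scheme for (2), with total discretization error $O(1/k)$, plus martingale differences of size $O(1/l)$. By Doob's inequality, the largest partial sum of these differences has second moment $O(1/k)$. Apply Gronwall's inequality. ∎

Define the *steerable set*

$$\mathcal D=\{q\in Q:\ \phi(s,q,u)\text{ converges to a Nash equilibrium for some input }u\}.$$

The input may depend on $q$ and on all utilities. Thus $\mathcal D$ describes what a fully informed player can do in the mean dynamics.

Call $\bar u\in\Delta(m_1)$ a *calming strategy* if $F_{\bar u}$ has an exponentially stable rest point that attracts all of $Q$. This is an open condition on the game and on $\bar u$. It holds in the following cases.

- If $n=2$, or if every cycle of the network passes through $\mathcal P_1$, then (2) is triangular and every strategy is calming.
- If $q_{-1}\mapsto(\beta_j(\bar u,q_{-1}))_{j\ge2}$ is a contraction, then $\bar u$ is calming.

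For example, take any game and add a bonus to each $U_j$, $j\ge2$, that is paid when $a_1=2$ and $a_j=1$. For a large bonus, $\mathbf v^2$ is calming by the second case.

### D. Main Result

**Theorem 2.2:** There is a utility measurement rule for $\mathcal P_1$, depending only on $m_1$ and $\tau$, with the following properties. For any number of opponents with any action sets, for almost every general game and almost every network game, and for all $k_0$ and $q(k_0)$:

1) For every Nash equilibrium $p^*$, $\operatorname{Prob}[p(k)\to p^*]>0$.

2) The set $\mathcal D$ is open in $Q$. Almost surely, either $p(k)$ converges to a Nash equilibrium or $q(k)$ has no accumulation point in $\mathcal D$. The probability of convergence tends to one as $k_0\to\infty$, uniformly for $q(k_0)$ in a compact subset of $\mathcal D$.

3) If $\mathcal P_1$ has a calming strategy, then $\mathcal D=Q$ and $p(k)$ converges to a Nash equilibrium almost surely.

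The convergence is that of the strategies actually used at every stage, including those of $\mathcal P_1$. The rule is not told whether a calming strategy exists or what it is.

## III. DERIVATIVE ACTION OF HIGH ORDER

### A. Forecasts from Utility Measurements

To record both the mean and the distribution of its utility, the player uses

$$\psi(x)=(x,\ 2^{-1}\tanh x,\ 2^{-2}\tanh^2x,\ \dots)\in\ell^2 .$$

Its *measurement* $Z(k)$ has components

$$Z^a(k)=\frac{1\{a_1(k)=a\}}{p_1^a(k)}\,\psi(U_1(a(k))),\qquad a=1,\dots,m_1 .$$

If $p_1(k)$ is completely mixed, the conditional mean of $Z(k)$ is $h(q(k))$, where

$$h^a(q)=\sum_{a_{-1}}\psi(U_1(a,a_{-1}))\prod_{j\ge2}\beta_j^{a_j}(q).$$

The *response* to an input $u$ from beliefs $q$ is $y(s,q,u)=h(\phi(s,q,u))$.

**Theorem 3.1:** For each integer $c\ge1$ there is $K_c$ with the following property. Given $k\ge K_c$ and $\bar u\in\Delta(m_1)$, player $\mathcal P_1$ can run an experiment that starts at stage $k$, lasts at most $1/(2c)$ on the clock, and uses completely mixed strategies within $1/c$ of $\bar u$. It can then form linear combinations $\hat y(s,u)$ of its measurements such that, in every game of $\mathcal G_c$ and after every history,

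$$\operatorname{Prob}\Big[\sup_u\ \sup_{s\le c+1}|\hat y(s,u)-y(s,q(k),u)|\le c^{-2}\Big]\ge1-k^{-1/2}.\tag{4}$$

Neither the experiment nor the coefficients depend on the game.

*Proof:* Put $T=c+1$ and $\eta=c^{-2}/4$. All estimates are uniform over $\mathcal G_c$, $q\in Q$, and $\bar u$.

*Step 1: Finitely many inputs.* Polynomials mapping $[0,T]$ into $\Delta(m_1)$ are dense among the inputs on $[0,T]$, by Bernstein approximation. By (3) and compactness, there is a finite set $\mathcal I$ of such polynomials, and an assignment $u\mapsto\pi(u)\in\mathcal I$, that changes no response on $[0,T]$ by more than $\eta$.

*Step 2: Extrapolation in time.* For a polynomial input $\pi$, let $Y_r(q,\pi)=\partial_s^ry(0,q,\pi)$. The functions $\beta_j$ and $h$ have bounded holomorphic extensions to a fixed complex neighborhood of $Q$. Hence, for some $\rho>0$, the responses to all $\pi\in\mathcal I$ extend holomorphically, with a common bound, to the complex $\rho$-neighborhood $\Omega$ of $[0,T]$.

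Let $g$ map the unit disc conformally onto $\Omega$, with $g(0)=0$ and $g'(0)>0$. By Cauchy's estimate, the Taylor series of $y\circ g$ converges at a uniform geometric rate on the compact set $g^{-1}([0,T])$. Its $r$th coefficient is a fixed linear combination of $Y_0,\dots,Y_r$. So there are an order $R$ and continuous real weights $w_r$ such that

$$\Big|y(s,q,\pi)-\sum_{r=0}^Rw_r(s)Y_r(q,\pi)\Big|\le\eta\qquad(s\le T,\ \pi\in\mathcal I).\tag{5}$$

This replaces the first-order forecast $Y_0+sY_1$ of derivative action.

*Step 3: Extrapolation in amplitude.* Let $\bar u'$ mix $\bar u$ with the uniform strategy, giving the latter weight $1/(4c)$. Put $\pi_\alpha=(1-\alpha)\bar u'+\alpha\pi$. Since (2) is affine in $u$, $Y_r(q,\pi_\alpha)$ is a polynomial in $\alpha$ of degree at most $r$. Fix distinct $\alpha_0,\dots,\alpha_R\in[0,1/(4c)]$. Lagrange interpolation expresses $Y_r(q,\pi)$ as a fixed linear combination of the $Y_r(q,\pi_{\alpha_i})$.

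*Step 4: Trials.* For each $\pi\in\mathcal I$ and each $i$ in turn, play the initial segment of $\pi_{\alpha_i}$ for clock time $(R+1)\delta$. Suppose that this trial starts at beliefs $q'$. Let $\bar y_j$ be the average of $y(\cdot,q',\pi_{\alpha_i})$ over $[j\delta,(j+1)\delta]$. Then

$$\delta^{-r}\sum_{j=0}^r(-1)^{r-j}\binom rj\bar y_j=Y_r(q',\pi_{\alpha_i})+O(\delta)=Y_r(q(k),\pi_{\alpha_i})+O(\delta+1/k).$$

The second equality holds because the number of trials is fixed, so that $|q'-q(k)|=O(\delta+1/k)$, and because $Y_r$ is Lipschitz in $q$. The constants do not depend on $\delta$. Fix $\delta$ so small that, for large $k$, the trials fit in the allowed time and these errors change the sum in (5) by at most $\eta$.

*Step 5: Sampling.* Estimate $\bar y_j$ by $\delta^{-1}\sum_lZ(l)/(l+1)$, summed over the stages in its window. The strategies in the trials are bounded away from the boundary of the simplex, so $Z(l)$ is bounded. By Lemma 2.1 and orthogonality of martingale differences, each estimate has mean square error $O(1/k)$.

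Substitute these estimates into Steps 4, 3, and 2, and let $\hat y(s,u)$ be the result for $\pi(u)$. There are finitely many estimates, with bounded coefficients. Sampling therefore changes some forecast by more than $\eta$ with probability $O(1/k)$. Adding the four errors proves (4) for large $k$. ∎

### B. The Strategy Update Rule

The player evaluates a plan by how much the opponents keep moving and by how far its own strategy is from a best response. Both can be expressed through responses. Define the pseudometric

$$d(q,q')=\sup_u\ \sup_{s\le1}|y(s,q,u)-y(s,q',u)|.$$

By (3), $d(q,q')\le C|q-q'|$. Let $b(q)=\sigma(G_1(\beta(q))/\tau)$ be the best response to the opponents' current strategies. It is a known Lipschitz function of $h(q)$. Put

$$L(q,u)=\sup_{s\le1}d(\phi(s,q,u),q)+\operatorname*{ess\,sup}_{s\le1}|u(s)-b(\phi(s,q,u))|,$$

$$J_c(q,u)=\sum_{i=0}^{c-1}L\big(\phi(i,q,u),u(i+\cdot)\big),\qquad V(q)=\inf_uJ_\infty(q,u).$$

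Every term of $J_c(q,u)$ is computed from responses on $[0,c+1]$, starting at $q$, to concatenations of $u$ with other inputs. Replacing these by forecasts defines $\hat J_c(u)$. On the event in (4), $|\hat J_c(u)-J_c(q(k),u)|\le C/c$ for all $u$.

Take $K_c$ strictly increasing, and let $c(k)=\max\{c:K_c\le k\}$. Divide play into *epochs* starting at stages $k_0,k_1,\dots$, where $k_{r+1}$ is the first stage with $t(k_{r+1})\ge t(k_r)+1$. These stages are deterministic and grow geometrically. In an epoch with $k_r<K_1$, play uniformly. Otherwise let $c=c(k_r)$ and proceed as follows.

1. Run the experiment of Theorem 3.1, with $\bar u$ the last strategy used (uniform if there is none).
2. Choose an input $u_r$ that minimizes $\hat J_c$ to within $1/c$.
3. At each remaining stage of the epoch, play the average of $u_r$ over the part of that stage's clock interval lying in $[0,1]$, mixed with weight $1/k_r$ on the uniform strategy. Time is measured from the start of the epoch.

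The choice in step 2 can be made measurable, because $\hat J_c(u)$ is Lipschitz in the measurements, uniformly in $u$. All strategies used are completely mixed.

Fix a game and write $x_r=q(k_r)$. The game belongs to $\mathcal G_{c(k)}$ for large $k$. Theorem 3.1, Lemma 2.1, and (3) give a deterministic function $\epsilon(k)\to0$, with $\epsilon(k)\ge1/k$, such that the following hold with conditional probability at least $1-Ck_r^{-1/2}$:

$$J_{c(k_r)}(x_r,u_r)\le V(x_r)+\epsilon(k_r),\tag{6}$$

$$\big|q(l)-\phi(\min\{1,t(l)-t(k_r)\},x_r,u_r)\big|\le\epsilon(k_r)\qquad(k_r\le l\le k_{r+1}).\tag{7}$$

Call such an epoch *good*. Almost surely all but finitely many epochs are good. Given any history before epoch $r$, all epochs from $r$ on are good with probability at least $1-Ck_r^{-1/2}$.

## IV. CONVERGENCE ANALYSIS

This section uses two assumptions, which Section V verifies for almost every game.

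**Assumption 4.1:** There are finitely many Nash equilibria. At each of them, the linearization of (2) about $(q,u)=(p^*,p_1^*)$ is stabilizable.

**Assumption 4.2:** If $q,q'\in Q$ and $d(q,q')=0$, then $\beta_j(q)=\beta_j(q')$ for all $j\ge2$.

**Theorem 4.1:** Under these assumptions, the rule of Section III has properties 1) and 2) of Theorem 2.2.

Put $\bar p(q)=(b(q),\beta_2(q),\dots,\beta_n(q))$. By Assumption 4.2 and compactness, $\bar p$ is uniformly continuous with respect to $d$.

**Lemma 4.2:** Under Assumptions 4.1 and 4.2:

a) $V:Q\to[0,\infty]$ is continuous, vanishes at each equilibrium, and is finite exactly on $\mathcal D$. If the set reachable from $q$ has an equilibrium in its closure, then $q\in\mathcal D$.

b) If $L(q,u)=0$, then $\bar p(q)$ is an equilibrium and $V(q)=0$.

c) For each $\gamma>0$ there is $\kappa>0$ such that $V(q)\ge\gamma$ implies $L(q,u)\ge\kappa$ for all $u$.

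*Proof:* a) Near an equilibrium $p^*$, a stabilizing linear feedback takes values in the simplex and gives exponential convergence. Since $b(p^*)=p_1^*$ and both $b$ and $d$ are Lipschitz,

$$V(q)\le C|q-p^*|\quad\text{near }p^*.\tag{8}$$

Any point from which this neighborhood can be reached thus lies in $\mathcal D$ and has finite $V$.

Conversely, suppose that $J_\infty(q,u)<\infty$. The trajectory is then Cauchy for $d$, so $\bar p(\phi(s,q,u))$ tends to some $p$, and $u(s)\to p_1$ outside a null set. By (2), $\phi(s,q,u)\to p$. Thus $\bar p(p)=p$, which says that $p$ is an equilibrium. So $q\in\mathcal D$.

The function $L$ is lower semicontinuous in $(q,u)$, by (3) and weak-$*$ lower semicontinuity of the essential supremum. Hence so is $J_\infty$, and by compactness so is $V$. For upper semicontinuity, take $u$ with $J_\infty(q,u)<\infty$, and let $p^*$ be the limit of its trajectory. For large $i$ and $q'$ near $q$, (8) gives

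$$V(q')\le J_i(q',u)+C|\phi(i,q',u)-p^*|.$$

The right side is continuous in $q'$. Let $q'\to q$, then $i\to\infty$, and take the infimum over $u$.

b) Put $p=\bar p(q)$. On $[0,1]$, $\bar p$ is constant along the trajectory and $u=p_1$ almost everywhere. Continue with the constant input $p_1$, and call the trajectory $q(s)$. The identities $\bar p(q(s))=p$ and $y(s',q(s),u')=y(s',q,u')$, for fixed $s'\le1$ and $u'$, hold for $s\le1$. By analyticity in $s$, they hold for all $s\ge0$. Therefore $J_\infty(q,p_1)=0$, and $p$ is an equilibrium by the proof of a).

c) This follows from b), lower semicontinuity of $L$, and compactness of $\{V\ge\gamma\}$. ∎

*Proof of Theorem 4.1:* The set $\mathcal D$ is open by Lemma 4.2a).

*Step 1: One epoch.* Fix $M<\infty$ and $\theta>0$. We claim that every good epoch with $V(x_r)\le M$ and $k_r$ beyond a deterministic threshold satisfies

$$V(x_{r+1})\le V(x_r)-L(x_r,u_r)+\theta.\tag{9}$$

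Otherwise there is a sequence of data satisfying (6) and (7) but not (9), with starting stages tending to infinity. Pass to a subsequence along which $x_r\to x$, $u_r\to u$, and $L(x_r,u_r)\to\bar L$. By (7), the end points $x_{r+1}$ converge to $x^+=\phi(1,x,u)$. By (6) and lower semicontinuity,

$$J_i(x^+,u(1+\cdot))\le V(x)-\bar L\qquad\text{for every }i.$$

Thus $V(x^+)\le V(x)-\bar L$. Since $V$ is continuous, this contradicts the failure of (9).

*Step 2: Decrease of $V$.* For $0<\gamma\le M/2$, take $\kappa\le\gamma$ from Lemma 4.2c) and put $\theta=\kappa/2$. Then (9) gives

$$V(x_{r+1})\le\max\{V(x_r)-\kappa/2,\ 2\gamma\}.\tag{10}$$

Suppose that $V(x_r)\le M$ at a sufficiently late epoch and that all epochs from then on are good. With $\gamma=M/2$, (10) shows that $V$ stays at most $M$. Applying (10) with arbitrarily small $\gamma$ then shows that $V(x_r)\to0$.

*Step 3: Strategies.* In a good epoch with $V(x_r)+\epsilon(k_r)\le\gamma$, (6) gives $L(x_r,u_r)\le\gamma$. By Lemma 4.2b), compactness, and (7), there is a function $\omega$, with $\omega(\gamma)\to0$ as $\gamma\to0$, such that:

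- $\bar p(x_r)$ is within $\omega(\gamma)$ of an equilibrium and of $\bar p(x_{r+1})$;
- all strategies used in the epoch, except those of $\mathcal P_1$ during its experiment, are within $\omega(\gamma)$ of the corresponding components of $\bar p(x_r)$.

The experimental strategies are within $1/c(k_r)$ of the last strategy of the previous epoch. Since there are finitely many equilibria, $p(k)$ converges to one of them in the situation of Step 2.

*Step 4: Property 2).* Suppose that almost all epochs are good and that $q(k)$ accumulates at a point of $\mathcal D$. By (7) and compactness, $x_r$ accumulates at a point from which that point is reachable, and which therefore lies in $\mathcal D$. So $V(x_r)$ is bounded along a subsequence, and Steps 2 and 3 apply. The assertion about $k_0\to\infty$ follows in the same way, since $V$ is bounded on compact subsets of $\mathcal D$.

*Step 5: Property 1).* Choose $\gamma$ so that $\omega(3\gamma)$ is less than a quarter of the least distance between distinct equilibria, and put $M=2\gamma$. Suppose that $x_r$ is close enough to $p^*$ at a late epoch, and that all epochs from then on are good. Then $V$ stays at most $2\gamma$. By Step 3, $\bar p(x_r)$ cannot pass to the vicinity of another equilibrium, so $p(k)\to p^*$. Every finite sequence of action profiles has positive probability. Hence, for large $r$, $x_r$ is this close to $p^*$ with positive probability. ∎

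## V. GENERIC GAMES

The *rank condition* holds at $q$ if the Lie algebra generated by the fields $F_u$, $u\in\Delta(m_1)$, spans the tangent space of $\mathbb A$ at $q$.

**Theorem 5.1:** Almost every general game and almost every network game satisfies Assumptions 4.1 and 4.2 and, if it has a calming strategy, satisfies the rank condition throughout $Q$.

The proof occupies this section. For general games, the graph is understood to be complete.

### A. Stabilizability

A *bias* adds to each $U_i$ a function of $a_i$ alone whose values sum to zero. In a network game, it is added through one fixed incoming edge of each player. Biases form a subspace of the parameter space, of dimension $\dim Q$. Let $\mathcal S_0$ be a complementary subspace.

For $U\in\mathcal S_0$ and $p$ interior to $Q$, exactly one bias makes $p$ an equilibrium. Call the resulting game $\Theta(U,p)$. The map $\Theta$ is smooth between spaces of equal dimension, and the preimages of a game correspond to its equilibria. By Sard's theorem, almost every game has isolated equilibria, and hence finitely many. Moreover, $\Theta$ maps null sets to null sets.

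At the equilibrium $p$ of $\Theta(U,p)$, the state matrix of the linearization is $-I+D$. The first block row of $D$ is zero. The other blocks, as maps between tangent spaces of simplices, are

$$D_{jk}=\tau^{-1}\big(\operatorname{diag}p_j-p_jp_j^T\big)\,\partial G_j/\partial q_k .$$

For fixed $p$, the map $U\mapsto D$ is linear and onto the matrices with the block pattern of the graph. By Fubini's theorem, it suffices to prove stabilizability for almost every such $D$.

By the Hautus test, an uncontrollable eigenvalue $\lambda-1$ requires a complex vector $\zeta\ne0$ that vanishes on the first block and satisfies $\zeta^TD=\lambda\zeta^T$. Suppose that $\lambda\neq0$. Let $S$ be the support of $\zeta$, and let $N(S)$ be the set of columns having a free entry in a row of $S$. Since $\lambda\ne0$, we have $S\subseteq N(S)$. Since every player is reachable from $\mathcal P_1$, the inclusion is strict.

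Each column in $N(S)$ gives an equation that determines one of its free entries rationally in terms of the others and of $(\zeta,\lambda)$. This determines at least $|S|+1$ entries, whereas $\lambda$ and $\zeta$ up to scale supply only $|S|$ complex parameters. So $D$ lies in a proper algebraic subset. For almost every $D$, the only possible uncontrollable eigenvalue is therefore $-1$. This proves Assumption 4.1.

### B. The Rank Condition

Call a family of vectors $\mu_j\in\mathbb R^{m_j}$ *independent* if the numbers $\mu_j^a-\mu_j^1$, over all its indices $j$ and all $a\ge2$, are linearly independent over the rationals.

**Lemma 5.2:** Let $(\mu_j)$ be independent, and suppose that

$$\sum_j\big[\zeta_j^T\sigma(z_j+t\mu_j)+\zeta_j'^T\sigma(z_j'+t\mu_j)\big]$$

is constant for $t$ in an interval. Then, for each $j$:

a) $\zeta_j+\zeta_j'$ is a multiple of $\mathbf 1$;

b) if $\zeta_j'=-\zeta_j$ and $\zeta_j$ has distinct entries, then $\sigma(z_j)=\sigma(z_j')$.

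*Proof:* The sum is a rational function of the exponentials $e^{t(\mu_j^a-\mu_j^1)}$. These are algebraically independent, since distinct monomials in them have distinct exponents. So the sum remains constant when the $t\mu_j$ are replaced by arbitrary vectors $\xi_j$, and each summand is constant in its own $\xi_j$. Sending one component of $\xi_j$ to $+\infty$ proves a).

In case b), the same limit shows that the constant is zero. Sending all components except $a$ and $a'$ to $-\infty$ then gives $z_j^a-z_j^{a'}=z_j'^a-z_j'^{a'}$. ∎

We use the analytic orbit theorem [20]. The *orbit* of a point under a family of complete analytic fields consists of the points reached by composing their flows for positive and negative times. It is an immersed submanifold, whose tangent space at each point is spanned by the Lie algebra of the family.

Write $w=\mathbf v^1-\mathbf v^2$ in any dimension. Almost every network game has the following properties:

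- for each $k$, the family $(M_{jk}w)$, over $j\ge2$ with $k\to j$, is independent;
- the family $(\sum_{k\to j}M_{jk}w)_{j\ge2}$ is independent;
- for each edge $k\to j$, the vector $M_{jk}^Tw$ has distinct entries.

Fix such a game and an orbit $O$ of the fields $F_u$. All constant fields in the first block are tangent to $O$, being multiples of differences $F_u-F_{u'}$. Suppose that this holds for block $k$, and let $e$ equal $w$ in that block and zero elsewhere. The iterated brackets $\partial_e^rF_u$ are then tangent to $O$. If a covector $\zeta$ annihilates $T_qO$, it follows that $\sum_{j\ge2}\zeta_j^T\beta_j(q+te)$ is constant in $t$.

By Lemma 5.2a) with $\zeta'=0$, $\zeta_j$ is a multiple of $\mathbf 1$ whenever $j\ge2$ and $k\to j$. So all constant fields in those blocks are tangent to $O$. Induction along the graph proves the rank condition everywhere.

For a general game, the same computation with $k=1$ proves the rank condition at any $q$ where $(\partial_eG_j(q))_{j\ge2}$ is independent, because $G_j$ is affine in $q_1$. This family is unaffected by biases, and for fixed $q$ it is independent for almost every $U$. Apply the argument with $\Theta$, now holding $p_1=\bar u$ fixed and using only the biases of the opponents. It shows that, in almost every game, the rank condition holds at every rest point of $F_{\bar u}$ for every rational $\bar u$.

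If there is a calming strategy, there is a rational one, by openness. The subset of $Q$ where the rank condition fails is closed. It is also forward invariant, since the rank is constant on orbits. If it were nonempty, it would contain the attracting rest point of that rational strategy. So it is empty.

### C. What the Measurements Determine

In almost every general game, the numbers $U_1(1,a_{-1})$ are distinct. By Vandermonde's determinant, $h^1(q)$ then determines the distribution of $a_{-1}$. This proves Assumption 4.2 for general games.

In a network game, most opponents may have no direct effect on $U_1$. Fix a game with the three properties above, and a pair with $d=0$. Let $O\subset\mathbb A\times\mathbb A$ be the orbit of this pair under the doubled fields $(F_u(q),F_u(q'))$.

The induction of Section V-B applies to $O$. A covector $(\zeta,\zeta')$ annihilating its tangent space now makes the sum in Lemma 5.2 constant. Part a) shows, block by block, that every doubled constant field $(e,e)$ is tangent to $O$.

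For a player $i$, consider the identity

$$\sum_{k\to i,\ k\ge2}w^TM_{ik}\big(\beta_k(q)-\beta_k(q')\big)=0\qquad\text{for all }(q,q')\in O.\tag{11}$$

It holds for $i=1$. Indeed, $d=0$ gives it after any piecewise constant input with small positive durations, and analyticity extends it to all real durations.

Suppose that (11) holds for $i$. Translate both points by $te$, where $e$ equals $w$ in every block. For small $t$ the pair stays in $O$. Lemma 5.2b) then gives $\beta_k(q)=\beta_k(q')$ on $O$ for each $k\ge2$ with $k\to i$.

For such a $k$, it follows that $w^T(G_k(q)-G_k(q'))=0$ on $O$. Differentiate this along a doubled field. The input cancels, the terms linear in $q-q'$ sum to zero, and what remains is (11) for $k$. Every player has a directed path to $\mathcal P_1$, so induction proves Assumption 4.2. This completes the proof of Theorem 5.1. ∎

## VI. GLOBAL CONVERGENCE

### A. One Calming Strategy Suffices

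**Theorem 6.1:** Suppose that $\mathcal P_1$ has a calming strategy and that the rank condition holds throughout $Q$. Then, for every $q\in Q$, the closure $K$ of the set reachable from $q$ under (2) contains a Nash equilibrium.

*Proof:* The set $K$ is compact and forward invariant under every input. In particular, it is forward invariant under the flow $\Phi_t$ of standard FP, $\dot q=\beta(q)-q$. We seek a rest point of this flow in $K$. Since $K$ may be too irregular for a fixed point theorem, we first push it into its interior relative to $\mathbb A$.

*Step 1: A short input maps all of $K$ into its interior.* Fix $\varepsilon>0$. Consider a piecewise constant input with positive durations $t_1,\dots,t_l$. Let $\chi(x)$ be the end point reached from $x$, and let $E(x)$ be the Jacobian of this end point with respect to the durations. The function $g=\det(EE^T)$ is analytic on $\mathbb A$.

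If $x\in K$ and $g(x)\ne0$, varying the durations covers a neighborhood of $\chi(x)$, so $\chi(x)\in\operatorname{int}K$. Appending pieces to the input preserves $g(x)\ne0$, since flows are diffeomorphisms.

Krener's lemma [21], [20] states that, from any point satisfying the rank condition, there are arbitrarily short piecewise constant inputs whose Jacobian with respect to the durations has full rank. So if $g(x)=0$ for some $x\in K$, we can append arbitrarily short pieces to make $g(x)\ne0$. Repeat this as long as $g$ has a zero in $K$, keeping the total duration below $\varepsilon$.

If the process did not stop, it would give analytic functions $g_1,g_2,\dots$ and points $x_i\in K$ with

$$g_1(x_i)=\dots=g_i(x_i)=0\ne g_{i+1}(x_i).$$

The ideals $(g_1,\dots,g_i)$ would then increase strictly in the ring of germs of analytic functions on a closed cube containing $Q$. This ring is Noetherian by Frisch's theorem [22], so the process stops. We obtain a continuous map with

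$$\chi(K)\subset\operatorname{int}K,\qquad|\chi(x)-x|\le C\varepsilon\quad(x\in K).$$

*Step 2: A fixed point.* Choose a compact polyhedron $\Pi$ with $\chi(K)\subset\Pi\subset K$. For $t>0$, the map $\chi\circ\Phi_t$ sends $\Pi$ into itself.

Let $\Psi_s$ be the flow of the calming strategy. It maps $K$ into $K$ and converges uniformly, as $s\to\infty$, to a constant map with value in $K$. Thus

$$\chi\circ\Psi_s\circ\Phi_t,\qquad0\le s\le\infty,$$

is a homotopy, through self-maps of $\Pi$, from $\chi\circ\Phi_t$ to a constant. The Lefschetz number of $\chi\circ\Phi_t$ is therefore one, and this map has a fixed point.

*Step 3: Limits.* Letting $\varepsilon\to0$ gives $x_t\in K$ with $\Phi_t(x_t)=x_t$. Any accumulation point of $x_t$ as $t\to0$ is a zero of $\beta(q)-q$. ∎

*Proof of Theorem 2.2:* Properties 1) and 2) follow from Theorems 4.1 and 5.1. If there is a calming strategy, Theorems 5.1 and 6.1 and Lemma 4.2a) give $\mathcal D=Q$. Since $Q$ is compact, property 3) then follows from property 2). ∎

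### B. Games in Which One Player Cannot Ensure Convergence

**Theorem 6.2:** There is a nonempty open set of four-player general games in which, for all initial beliefs and every strategy of $\mathcal P_1$, however well informed, $p(k)$ fails with positive probability to converge to a Nash equilibrium.

*Proof:* Give each player the actions $\pm1$. Let $U_1=0$, and let the other three play a version of Jordan's game [23]: $U_j=-3\tau a_ja_{j^+}$, where $j^+$ follows $j$ in the cycle $(2,3,4)$. Let $z_j\in[-1,1]$ be the mean action under $q_j$. Then

$$\dot z_j=-z_j-\tanh(3z_{j^+}).$$

The origin is the only rest point. Its eigenvalues are $-4$ and a complex pair with real part $1/2$. Its stable manifold is the diagonal, on which every nonzero backward orbit is unbounded.

Let $f$ be the time-one map, and fix $z^\circ\ne0$ on the local unstable manifold. Call a sequence in the cube a *$\delta$-chain* if each term is within $\delta$ of the image under $f$ of the previous term. We claim that, for some $\delta>0$, no $\delta$-chain starting within $\delta$ of $z^\circ$ comes within $\delta$ of the origin.

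Suppose otherwise. Extend each such chain backward along the orbit of $z^\circ$, and forward by the constant $0$. Take a small closed ball $B$ about the origin, with $z^\circ\notin B$, in which only points of the stable manifold remain forever. Index each chain so that its last term outside $B$ has index zero. As $\delta\to0$, a subsequence converges to a complete orbit of $f$ in the cube. This orbit is nonzero and stays in $B$ at all positive indices, so it lies on the diagonal. It is then unbounded backward, a contradiction.

In all games sufficiently close to this one, every equilibrium has $|z|<\delta/2$, and under every input the motion of $z$ over unit time is within $\delta/2$ of $f$. The fictitious players use every action with probability bounded below. So, whatever $\mathcal P_1$ does, $z(k_r)$ is within $\delta$ of $z^\circ$ with positive probability for large $r$. By Lemma 2.1, the sequence $z(k_r),z(k_{r+1}),\dots$ is then a $\delta$-chain with conditional probability at least $1-C/k_r$. On this event the empirical frequencies stay away from all equilibria. Convergence of $p(k)$ would almost surely imply convergence of $q(k)$ to the same limit, and the theorem follows. ∎

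The same example shows that Theorem 6.1 involves more than holding an equilibrium strategy. Attach to one action of $\mathcal P_1$ the bonus of Section II-C, together with a much larger cost to $\mathcal P_1$. That action is calming, but it is almost unused in every equilibrium. Each equilibrium therefore remains unstable for the other three players when $\mathcal P_1$ holds its equilibrium strategy. In almost every nearby game, the rule nevertheless brings all four players to equilibrium with probability one.

## VII. CONCLUDING REMARKS

In generic games, one player who measures only its own utility can lead any number of smooth fictitious players to each smoothed Nash equilibrium with positive probability. It leads them to some equilibrium with probability one if it has a calming strategy. The rule establishes what this information makes possible, and is not offered as a practical algorithm: its order grows without bound, and we have not estimated the thresholds $K_c$.

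Three questions remain open: 1) how the time needed by a single player must grow with the number of opponents; 2) whether a fully informed player can generically exploit sampling noise to reach equilibrium from outside $\mathcal D$, with probability bounded away from zero as $k_0\to\infty$; and 3) whether the results extend to opponents with nonanalytic rules, such as projected gradient play.

## REFERENCES

[1] S. Hart and A. Mas-Colell, "Uncoupled dynamics do not lead to Nash equilibrium," *American Economic Review*, vol. 93, pp. 1830–1836, 2003.

[2] J. S. Shamma and G. Arslan, "Dynamic fictitious play, dynamic gradient play, and distributed convergence to Nash equilibria," *IEEE Transactions on Automatic Control*, vol. 50, pp. 312–327, 2005.

[3] G. Arslan and J. S. Shamma, "Distributed convergence to Nash equilibria with local utility measurements," in *Proceedings of the 43rd IEEE Conference on Decision and Control*, 2004.

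[4] S. A. Toonsi and J. S. Shamma, "Higher-order uncoupled dynamics do not lead to Nash equilibrium – except when they do," arXiv:2304.04282, 2023.

[5] S. A. Toonsi and J. S. Shamma, "Higher-order uncoupled learning dynamics and Nash equilibrium," arXiv:2506.10874, 2025.

[6] H. Abdelraouf, V. Gupta, and J. S. Shamma, "Stabilization limits of payoff-based higher-order replicator dynamics," arXiv:2608.15308, 2026.

[7] D. P. Foster and H. P. Young, "Regret testing: Learning to play Nash equilibrium without knowing you have an opponent," *Theoretical Economics*, vol. 1, pp. 341–367, 2006.

[8] F. Germano and G. Lugosi, "Global Nash convergence of Foster and Young's regret testing," *Games and Economic Behavior*, vol. 60, pp. 135–154, 2007.

[9] B. Vundurthy, A. Kanellopoulos, V. Gupta, and K. Vamvoudakis, "Intelligent players in a fictitious play framework," arXiv:2110.05939, 2021.

[10] I. Canyakmaz, I. Sakos, W. Lin, A. Varvitsiotis, and G. Piliouras, "Learning and steering game dynamics towards desirable outcomes," arXiv preprint, 2024.

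[11] B. H. Zhang, T. Lin, Y. Chen, and T. Sandholm, "Learning a game by paying the agents," arXiv:2503.01976, 2025.

[12] J. P. Corfmat and A. S. Morse, "Decentralized control of linear multivariable systems," *Automatica*, vol. 12, pp. 479–495, 1976.

[13] B. Mårtensson, "The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization," *Systems & Control Letters*, vol. 6, pp. 87–91, 1985.

[14] C.-T. Lin, "Structural controllability," *IEEE Transactions on Automatic Control*, vol. 19, pp. 201–208, 1974.

[15] H. J. Sussmann, "Single-input observability of continuous-time systems," *Mathematical Systems Theory*, vol. 12, pp. 371–393, 1979.

[16] G. Grimm, M. J. Messina, S. E. Tuna, and A. R. Teel, "Model predictive control: For want of a local control Lyapunov function, all is not lost," *IEEE Transactions on Automatic Control*, vol. 50, pp. 546–558, 2005.

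[17] F. Albertini and E. D. Sontag, "State observability in recurrent neural networks," *Systems & Control Letters*, vol. 22, pp. 235–244, 1994.

[18] E. D. Sontag and H. J. Sussmann, "Complete controllability of continuous-time recurrent neural networks," *Systems & Control Letters*, vol. 30, pp. 177–183, 1997.

[19] E. D. Sontag, "Universal nonsingular controls," *Systems & Control Letters*, vol. 19, pp. 221–224, 1992.

[20] V. Jurdjevic, *Geometric Control Theory*. Cambridge University Press, 1997.

[21] A. J. Krener, "A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems," *SIAM Journal on Control*, vol. 12, pp. 43–52, 1974.

[22] J. Frisch, "Points de platitude d'un morphisme d'espaces analytiques complexes," *Inventiones Mathematicae*, vol. 4, pp. 118–138, 1967.

[23] J. S. Jordan, "Three problems in learning mixed-strategy Nash equilibria," *Games and Economic Behavior*, vol. 5, pp. 368–386, 1993.
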